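# Exact minimax rates for first-order methods with inexact proximal operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** When proximal subproblems are solved approximately, what is the best guarantee that any method can offer? We answer this question in two settings, one with and one without a dual certificate of accuracy.

For convex minimization, we determine the minimax error exactly, for every number of iterations and every convex Gram-representable requirement on a primal-dual pair. The requirement may be absolute, relative or mixed. The minimax error is given by a scalar recursion. It is attained by a momentum method whose parameters solve a convex problem.

For strongly monotone inclusions, we consider Rockafellar's relative criterion with a constant tolerance $\sigma<1$ and no certificate. We obtain the optimal linear rate in closed form, in terms of elliptic integrals, together with a method that attains it. At the level of this rate, nonlinear operators with adversarial errors are exactly as hard as linear operators with linear errors.

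Both lower bounds hold for all deterministic methods.

## 1 Introduction

Many algorithms access a convex function $h$ through the map
$$\operatorname{prox}_{\lambda h}(y)=\operatorname*{argmin}_x\left\{\lambda h(x)+\tfrac12\|x-y\|^2\right\},$$
or a maximal monotone operator $\mathcal A$ through its resolvent $J=(I+\lambda\mathcal A)^{-1}$. These maps are often evaluated by an inner solver that stops once an accuracy test is passed. The outer method must then cope with every answer that passes the test.

Barré, Taylor and Bach [3] sorted the usual tests into two families. *Observable* tests can be checked on a primal-dual pair. *Non-observable* tests involve the exact solution of the subproblem. They showed that the worst case of a given method can be computed by semidefinite programming. Here we compute the worst case of the best method.

### 1.1 Motivations, contributions and organization

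In [3], the search for the best method is posed as an optimization problem under a bilinear matrix inequality. A relaxation is solved for one relative criterion, which produces the method ORI-PPA. This leaves open whether that method is optimal, and what to do for other criteria. The same paper asks for optimized inexact methods for monotone inclusions, and for a treatment of inaccuracies by scaled relative graphs.

We prove two results.

- **Observable criteria (Theorem 3.2).** A criterion affects the minimax error only through one convex function of one variable. We give the exact minimax error in terms of this function, and a method that attains it. This solves the design problem for all convex criteria on a primal-dual pair at once.
- **The distance criterion (Theorem 4.3).** For strongly monotone inclusions, the minimax error after $N$ calls lies between $\rho^N$ and $C\rho^N$. Both $\rho<1$ and $C$ are explicit and independent of $N$. The rate $\rho$ is read off a conformal map of the scaled relative graph of the inexact oracle.

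Section 2 defines the oracles. Sections 3 and 4 present the two results, and Section 5 concludes. The lower bounds and the construction of the conformal map are in the appendices.

### 1.2 Relationships with previous works

**Inexact proximal methods.** Rockafellar [19] analyzed the proximal point method under summable tolerances. Solodov and Svaiter [23, 24] showed that a constant relative tolerance can make it diverge, and restored convergence by a step that uses a dual vector. Accelerated variants appear in [13, 16, 21].

The method of Section 3 has the form of the intermediate gradient methods of Devolder, Glineur and Nesterov [4]. The trade-off between acceleration and absolute errors is understood up to constants in their oracle model [4, 5]. For strongly monotone Lipschitz equations with relative errors, Vasin et al. [26] prove linear convergence of the extragradient method when the tolerance is $O(\sqrt{\mu/L})$.

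**Exact minimax rates.** Following the performance estimation approach [7], exact rates were found for smooth minimization [6], Lipschitz minimization [8], exact proximal steps [14] and exact fixed-point iterations [18]. Zoll and Grimmer [29] study the related class of inexactly smooth functions. Our lower bounds use resisting oracles, an idea of Nemirovski and Yudin [17].

**Conformal maps and multipliers.** Conformal maps classically give optimal methods for linear equations with a prescribed spectral region [9]; see [2, 22] for games. Vasin and Gasnikov [25] use this technique for lower bounds under relative gradient errors, and Appendix C follows the same route. Products of discs are known to be bounded by Cartesian ovals [10], whose link with elliptic functions is classical [12].

Spectral arguments give no global guarantee for nonlinear operators or for errors that change with time. For that we use a multiplier of Zames–Falb type [27, 28], as in [11, 15]. The new point is that the conformal map itself supplies an admissible multiplier, and that this multiplier loses nothing.

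### 1.3 Preliminary material

We write $t_+=\max(t,0)$ and denote by $\mathcal F_{0,\infty}$ the closed proper convex functions on $\mathbb R^d$. For $\varepsilon\ge0$, the relation $v\in\partial_\varepsilon h(x)$ means that
$$h(x)+\langle v,\cdot-x\rangle-\varepsilon\le h .$$
The complete elliptic integral of the first kind is $K(k)=\int_0^{\pi/2}(1-k^2\sin^2\theta)^{-1/2}d\theta$.

A *method* is any deterministic rule that produces $N$ queries and an output from a starting point $x_0$ and the previous answers. It knows $N$ and the constants of the problem. We make no span assumption. Worst cases are taken over all dimensions, instances and admissible answers.

## 2 Notions of inexactness and minimax errors

### 2.1 Observable notions

At a query $y$, the oracle returns a triple $(x,v,\varepsilon)$ with $v\in\partial_\varepsilon h(x)$, together with $h(x)$. Put $r=y-x$ and
$$\mathbf g(r,v,\varepsilon)=\big(\|r\|^2,\ \langle r,v\rangle,\ \|v\|^2,\ \varepsilon\big).$$

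**Definition 2.1.** An *observable criterion* with step size $\lambda>0$ is a convex set $\mathcal C\subset\mathbb R^4$ that contains $(\lambda^2s,\lambda s,s,0)$ for all $s\ge0$. An answer is admissible if $\mathbf g(r,v,\varepsilon)\in\mathcal C$. The *profile* of $\mathcal C$ is the function of $s\ge0$ given by
$$\psi(s)=\inf\left\{\langle r,v\rangle-\varepsilon:\ r,v\in\mathbb R^2,\ \varepsilon\ge0,\ \|v\|^2=s,\ \mathbf g(r,v,\varepsilon)\in\mathcal C\right\}.$$
We assume that $\psi>-\infty$.

The condition on $\mathcal C$ says that exact proximal steps are admissible, so $\psi(s)\le\lambda s$. Gram matrices of two vectors form a convex cone, and all of them are realized in $\mathbb R^2$. Hence $\psi$ is convex, and in any dimension every admissible answer satisfies
$$\langle v,y-x\rangle-\varepsilon\ge\psi(\|v\|^2).\tag{1}$$

The main example is a bound on the primal-dual gap, called take I in [3]:
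$$\tfrac12\|r-\lambda v\|^2+\lambda\varepsilon\le\tfrac{\sigma^2}{2}\|r\|^2+\lambda\delta.\tag{2}$$
Take II adds the constraint $r=\lambda v$, and take III adds $\varepsilon=0$. Takes IV and V reduce to takes I and III when their auxiliary point is returned. Intersections and conic combinations of these requirements also fit Definition 2.1.

Let call $k$ obey a criterion $\mathcal C_k$ with step size $\lambda_k$ and profile $\psi_k$. Given $R>0$, we denote by $\mathcal M_N$ the minimax value of $h(\hat x)-\min h$, where $\hat x$ is the output. The worst case is over functions $h\in\mathcal F_{0,\infty}$ with a minimizer $x_\star$ such that $\|x_0-x_\star\|\le R$.

### 2.2 A non-observable notion

Let $\mathcal A$ be maximal and $\mu$-strongly monotone, with $\mu>0$ and zero $x_\star$. Fix $\lambda>0$ and $\sigma\in(0,1)$. At a query $y$, the oracle returns only a point $x$ such that
$$\|x-J(y)\|\le\sigma\|x-y\|.\tag{3}$$
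This is criterion (B) of [19] with a constant tolerance. It is the relative form of the distance criterion in [3, Section 2.2].

We denote by $\mathcal R_N$ the minimax value of $\|\hat x-J(\hat x)\|/\|x_0-J(x_0)\|$, for $x_0\neq x_\star$.

## 3 An optimal method for every observable criterion

### 3.1 Obtaining optimal parameters

For $\Delta\ge0$, define $W_0(\Delta)=0$ and
$$W_k(\Delta)=\inf_{s>0}\left\{W_{k-1}\big(\Delta+\psi_k(s)_+\big)+\frac{(\Delta+\psi_k(s))_+^2}{s}\right\}.\tag{4}$$
Set
$$\Delta_N=\sup\{\Delta\ge0:\ W_N(\Delta)\le R^2\}.$$
Unrolling the recursion gives
$$W_N(\Delta)=\inf_{s\in(0,\infty)^N}\ \sum_{k=1}^N\frac1{s_k}\Big(\Delta+\psi_k(s_k)+\sum_{j>k}\psi_j(s_j)_+\Big)_+^2.\tag{5}$$

The objective in (5) is jointly convex in $(\Delta,s)$, so $W_N$ is finite, convex and nondecreasing. Taking all $s_k$ equal and small shows that $W_N(0)=0$. It follows that $W_N(\Delta)<R^2$ for $\Delta<\Delta_N$, and that $W_N(\Delta_N)=R^2$ when $\Delta_N$ is finite.

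The parameters of the method solve the dual of (5). Write $A_k=a_1+\dots+a_k$, and let $\mathcal P$ be the set of $(a,B)\in\mathbb R^{2N}$ with $0\le a_k\le B_k\le A_k$ for all $k$.

**Lemma 3.1.** *If $\Delta_N<\infty$, there is $(a,B)\in\mathcal P$ with $A_N>0$ such that, for all $s\in[0,\infty)^N$,*
$$\frac{R^2}2+\sum_{k=1}^N\Big(\frac{a_k^2s_k}2-B_k\psi_k(s_k)\Big)\le A_N\Delta_N.\tag{6}$$

*Proof.* Consider
$$\mathcal L(s;a,B)=A_N\Delta_N+\sum_k\big(B_k\psi_k(s_k)-\tfrac12a_k^2s_k\big).$$
The maximum of $B_k\psi_k(s_k)$ over $B_k\in[a_k,A_k]$ is $a_k\psi_k(s_k)+A_{k-1}\psi_k(s_k)_+$. Maximizing next over $a\ge0$ gives half the objective of (5) at $\Delta=\Delta_N$. Thus $\inf_{s>0}\max_{\mathcal P}\mathcal L=R^2/2$.

The function $\mathcal L$ is convex in $s$, and concave and continuous in $(a,B)$. For fixed $s>0$, its superlevel sets in $\mathcal P$ are compact. Under these hypotheses the lopsided minimax theorem [1, Section 6.2] gives $\max_{\mathcal P}\inf_{s>0}\mathcal L=R^2/2$, with the maximum attained.

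This proves (6) for $s>0$. It extends to $s\ge0$ because convexity gives $\psi_k(0)\ge\limsup_{s\downarrow0}\psi_k(s)$. Finally, $A_N=0$ would force $\mathcal L=0$. ∎

### 3.2 Algorithm and convergence guarantees

> **Optimal inexact proximal method**
>
> Input: $x_0$ and $(a,B)\in\mathcal P$, with the convention $0/0=0$.
>
> Initialization: $z_0=\bar x_0=x_0$.
>
> For $k=1,\dots,N$:
> $$\begin{aligned}&y_k=\bar x_{k-1}+\tfrac{a_k}{B_k}(z_{k-1}-\bar x_{k-1}),\\ &\text{obtain an admissible }(x_k,v_k,\varepsilon_k)\text{ at }y_k,\\ &z_k=z_{k-1}-a_kv_k,\\ &\bar x_k=\bar x_{k-1}+\tfrac{B_k}{A_k}(x_k-\bar x_{k-1}).\end{aligned}\tag{7}$$
> Output: $\bar x_N$.

**Theorem 3.2.** *For all observable criteria $\mathcal C_1,\dots,\mathcal C_N$ and all $R>0$,*
$$\mathcal M_N=\Delta_N.$$
*If this value is finite, method (7) with the parameters of Lemma 3.1 attains it. The lower bound holds in every dimension $d\ge4N+2$.*

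*Proof.* Assume $\min h=0$. Put $s_k=\|v_k\|^2$ and
$$\ell_k=h(x_k)+\langle v_k,\cdot-x_k\rangle-\varepsilon_k,$$
so that $\ell_k\le h$. We combine four inequalities:

- the accuracy requirement (1), $h(x_k)+\psi_k(s_k)\le\ell_k(y_k)$, with weight $B_k$;
- $\ell_k(\bar x_{k-1})\le h(\bar x_{k-1})$, with weight $B_k-a_k$;
- $\ell_k(x_\star)\le0$, with weight $a_k$;
- convexity, $A_kh(\bar x_k)\le(A_k-B_k)h(\bar x_{k-1})+B_kh(x_k)$, with weight $1$.

Terms with a zero coefficient are omitted, so $h(x_0)$ may be infinite. Since $B_ky_k=(B_k-a_k)\bar x_{k-1}+a_kz_{k-1}$, the weighted sum reads
$$A_kh(\bar x_k)\le A_{k-1}h(\bar x_{k-1})+a_k\langle v_k,z_{k-1}-x_\star\rangle-B_k\psi_k(s_k).$$
The middle term equals $\frac12\|z_{k-1}-x_\star\|^2-\frac12\|z_k-x_\star\|^2+\frac12a_k^2s_k$. Summing over $k$ yields, for any parameters in $\mathcal P$,
$$A_Nh(\bar x_N)\le\frac{R^2}2+\sum_{k=1}^N\Big(\frac{a_k^2s_k}2-B_k\psi_k(s_k)\Big).\tag{8}$$
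With (6), this gives $h(\bar x_N)\le\Delta_N$. The lower bound is proved in Appendix A. ∎

### 3.3 Examples

**Corollary 3.3 (relative errors).** *Let call $k$ obey (2) with step size $\lambda_k$, tolerance $\sigma_k$ and $\delta=0$. Define*

- *$\tau_k=\lambda_k/(1+\sigma_k)$ for takes I and III, with $0\le\sigma_k\le1$;*
- *$\tau_k=\lambda_k(1-\sigma_k^2/2)$ for take II, with $0\le\sigma_k<\sqrt2$.*

*Then $\mathcal M_N=R^2/(4\Theta_N)$, where $\Theta_0=0$ and*
$$\Theta_k=\Theta_{k-1}+\tfrac12\Big(\tau_k+\sqrt{\tau_k^2+4\tau_k\Theta_{k-1}}\Big).$$

*Proof.* We first check that $\psi_k(s)=\tau_ks$. For take II this is immediate. For takes I and III, (2) implies $\|r\|\ge\lambda\|v\|/(1+\sigma)$, and therefore
$$\lambda(\langle r,v\rangle-\varepsilon)\ge\tfrac{1-\sigma^2}2\|r\|^2+\tfrac{\lambda^2}2\|v\|^2\ge\tfrac{\lambda^2}{1+\sigma}\|v\|^2.$$
Equality holds for $r=\lambda v/(1+\sigma)$ and $\varepsilon=0$.

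If $W_{k-1}(\Delta)=4\Theta_{k-1}\Delta$, the expression minimized in (4) is
$$(4\Theta_{k-1}+2\tau_k)\Delta+\Delta^2/s+(\tau_k^2+4\tau_k\Theta_{k-1})s.$$
Its infimum is $4\Theta_k\Delta$, which completes the induction. ∎

For take I with constant $\sigma$, this value is the guarantee of ORI-PPA [3, Theorem 4.1]. That method is therefore optimal among all methods. This special case can also be deduced from [14], because a shortened exact step is admissible.

For absolute errors, let $\sigma=0$ and $\delta>0$. Minimizing over $\|r-\lambda v\|$ gives the profiles in the table. All three lie between $\lambda s/2-\delta$ and $\lambda s$.

| Criterion | $\psi(s)$ | $\mathcal M_N$ for $N\ge R^2/(2\lambda\delta)$ |
|---|---|---|
| Take I | $\lambda s/2-\delta$ if $\lambda s\le2\delta$, otherwise $\lambda s-\sqrt{2\lambda\delta s}$ | $\delta+\frac{R^2}{2\lambda N}$ |
| Take II | $\lambda s-\delta$ | $\delta+\frac{R^2}{4\lambda N}$ |
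| Take III | $\lambda s-\sqrt{2\lambda\delta s}$ | $\Big(\sqrt{\delta/2}+\frac{R}{2\sqrt{\lambda N}}\Big)^2$ |

**Corollary 3.4 (absolute errors).** *For constant $\lambda$ and $\delta$, the last column of the table is the exact minimax error. For all $N$ and all three takes,*
$$\max\Big\{\frac{R^2}{4\lambda N^2},\ R\sqrt{\frac{\delta}{\lambda N}},\ \frac\delta2\Big\}\le\mathcal M_N\le\frac{2R^2}{\lambda N^2}+3R\sqrt{\frac{\delta}{\lambda N}}+\delta.$$
*For nonincreasing tolerances $\delta_k$, one has $\mathcal M_N=O(N^{-2})$ if and only if $\delta_k=O(k^{-3})$.*

*Proof.* By (5), $W_N(\Delta)\ge N\inf_s(\Delta+\psi(s))_+^2/s$, with equality if the infimum is attained where $\psi\le0$. The tabulated values of $\Delta$ are at most $2\delta$. For them, the infimum equals $R^2/N$ and is attained at $\lambda s=2(\Delta-\delta)$, $\Delta-\delta$ and $\Delta$ respectively. At these points $\psi\le0$, which proves the first claim.

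The first lower bound follows from $\psi(s)\le\lambda s$, since $\Theta_N\le\lambda N^2$ when $\tau_k=\lambda$. The other two follow from (5), using $\psi(\delta/\lambda)\le0$ and $\psi(\delta/(2\lambda))\le-\delta/2$.

For the upper bound, take an integer $m\in[1,N]$ and set
$$a_k=\tfrac\lambda2(\min(k,m)+1),\qquad B_k=a_k^2/\lambda.$$
These parameters belong to $\mathcal P$, and satisfy $A_N\ge\lambda mN/4$ and $B_k\le ma_k$. Hence (8) gives $\mathcal M_N\le2R^2/(\lambda mN)+m\delta$. Choose $m=\min(N,\lceil R/\sqrt{\lambda N\delta}\rceil)$.

For the last claim, apply the lower bound with $\delta=\delta_N$, and the upper bound to the last $\lceil N/2\rceil$ calls. ∎

## 4 Dealing with non-observable errors

We now turn to the oracle (3). Throughout this section,
$$q=\frac1{1+2\lambda\mu},\qquad \alpha=1-q^2,\qquad\beta=1-\sigma^2.$$

### 4.1 Reformulation as a fixed-point problem

Let $T=(1+q)J-qI$. If two points differ by $\xi$ and their images under $J$ differ by $\xi'$, then
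$$q^2\|\xi\|^2-\|(1+q)\xi'-q\xi\|^2=2q(1+q)\big(\langle\xi',\xi-\xi'\rangle-\lambda\mu\|\xi'\|^2\big).$$
By this identity and Minty's theorem, $\mathcal A\mapsto T$ is a bijection from the maximal $\mu$-strongly monotone operators onto the $q$-contractions of $\mathbb R^d$. The fixed point of $T$ is $x_\star$.

For a query $y$ and an answer $x$, put
$$u=y-T(y)=(1+q)(y-J(y)),\qquad g=(1+q)\beta\,(y-x).$$
All vectors $\xi,\xi'$ satisfy
$$\|\beta\xi-\xi'\|^2-\sigma^2\|\xi'\|^2=\beta\big(\|\xi-\xi'\|^2-\sigma^2\|\xi\|^2\big).\tag{9}$$
Therefore (3) is equivalent to
$$\|g-u\|\le\sigma\|u\|.\tag{10}$$
The task is thus to find the fixed point of a $q$-contraction from residuals with relative error $\sigma$.

The scaled relative graph [20] of this class of maps $I-T$ is the disc of center $1$ and radius $q$. The errors multiply it by a second disc, giving
$$\Omega=\{\gamma_1\gamma_2:\ |\gamma_1-1|\le q,\ |\gamma_2-1|\le\sigma\}\subset\mathbb C.$$
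By (9), $\gamma\in\Omega$ if and only if the disc of center $\gamma/\beta$ and radius $\sigma|\gamma|/\beta$ meets the first disc. This means $|\gamma-\beta|\le\sigma|\gamma|+q\beta$. After squaring,
$$\Omega=\{\mathcal E\le0\},\qquad\mathcal E(\gamma)=|\gamma|^2-2\operatorname{Re}\gamma+\alpha\beta-2q\sigma|\gamma|.\tag{11}$$
The boundary of $\Omega$ is a Cartesian oval.

The arguments of points of $\Omega$ reach $\arcsin q+\arcsin\sigma$. When $q^2+\sigma^2\ge1$, the set $\Omega$ therefore contains a nonzero imaginary number. On the corresponding planar instance, the relaxed iteration $y_{k+1}=y_k-tg_k$ diverges for every $t>0$.

### 4.2 Obtaining optimal parameters

Let $P(t)=t(\alpha-t)(\beta-t)$ and
$$\eta=\int_0^{(1-q)(1-\sigma)}\frac{dt}{\sqrt{P(t)}},\qquad\omega=\int_{-\infty}^0\frac{dt}{\sqrt{-P(t)}}.$$
We define $\rho\in(0,1)$ as the unique solution of
$$\boxed{\ \frac{K\big(\sqrt{1-\rho^2}\big)}{K(\rho)}=\frac{2\eta}{\omega}\ }\tag{12}$$
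and put $\kappa=\omega/(2K(\rho))$. The next lemma is proved in Appendix B.

**Lemma 4.1.** *There are series with real coefficients*
$$\Gamma(\zeta)=-\frac{\rho}{\kappa^2\zeta}+\sum_{j\ge0}c_j\zeta^j,\qquad\chi(\zeta)=\sum_{j\ge0}\chi_j\zeta^j,$$
*convergent for $0<|\zeta|<1/\rho$, with the following properties.*

1. *$\Gamma$ maps the open unit disc conformally onto $(\mathbb C\cup\{\infty\})\setminus\Omega$, and the unit circle onto $\partial\Omega=\{\mathcal E=0\}$. Moreover, $\Gamma(\rho)=0$ and all $c_j$ are nonnegative.*
2. *$\chi$ has no zero in $|\zeta|<1/\rho$, and $|\chi|^2=|\Gamma|$ on the unit circle.*
3. *$\chi_1\le\chi_2\le\dots\le0$ and $\sum_{j\ge1}|\chi_j|\rho^{-j}\le\chi_0$.*

*The $c_j$ can be computed one after another by matching powers of $\zeta$ in*
$$\zeta(\zeta-\rho)(1-\rho\zeta)\,\Gamma'(\zeta)^2=\kappa^2P(\Gamma(\zeta)).\tag{13}$$

The function $\Gamma$ defines the method, and $\chi$ supplies its proof. Since $\Gamma(\rho)=0$, the nonnegative weights $\theta_j=\kappa^2c_j\rho^j$ sum to one.

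### 4.3 Algorithm and convergence guarantees

> **Elliptic proximal point method**
>
> Input: $x_0$, $\lambda$, $\mu$, $\sigma$.
>
> Initialization: $y_k=x_0$ for all $k\le0$.
>
> For $k=0,1,\dots$:
> $$\begin{aligned}&\text{obtain }x_{k+1}\text{ with }\|x_{k+1}-J(y_k)\|\le\sigma\|x_{k+1}-y_k\|,\\ &g_k=(1+q)\beta\,(y_k-x_{k+1}),\\ &y_{k+1}=\sum_{j\ge0}\theta_jy_{k-j}-\kappa^2g_k.\end{aligned}\tag{14}$$
> Output after $N$ calls: $y_N$.

The sum in (14) is a convex combination of $y_0,\dots,y_k$. The analysis uses the contraction inequality between every pair of iterates, with weights given by the next lemma.

**Lemma 4.2.** *For a bounded sequence $z=(z_k)_{-\infty<k\le N}$, let*
$$Q(z)=\sum_{k\le N}\Big\|\sum_{i\le k}\chi_{k-i}\,\rho^{-i}z_i\Big\|^2.$$
*If $T$ is a $q$-contraction with $T(0)=0$, then $Q\big((T(z_k))_k\big)\le q^2Q(z)$.*

*Proof.* Expanding the squares gives $Q(z)=\sum_{i,l\le N}m_{il}\langle z_i,z_l\rangle$, with absolutely summable coefficients
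$$m_{il}=\rho^{-i-l}\sum_{k=\max(i,l)}^N\chi_{k-i}\chi_{k-l}.$$
Let $n=l-i\ge1$. By part 3 of Lemma 4.1,
$$\rho^{i+l}m_{il}=\chi_0\chi_n+\sum_{j=1}^{N-l}\chi_j\chi_{j+n}\le-|\chi_n|\Big(\chi_0-\sum_{j\ge1}|\chi_j|\Big)\le0.$$
The same part of the lemma shows that the row sums are nonnegative:
$$m_i:=\sum_{l\le N}m_{il}=\chi(\rho)\,\rho^{-2i}\sum_{j=0}^{N-i}\chi_j\rho^{-j}\ge0.$$
Consequently
$$Q(z)=\sum_im_i\|z_i\|^2+\sum_{i<l}|m_{il}|\,\|z_i-z_l\|^2.$$
Applying $T$ multiplies each term by at most $q^2$. ∎

**Theorem 4.3.** *Let $\lambda,\mu>0$ and $\sigma\in(0,1)$, and define $\rho$ by (12). For every maximal $\mu$-strongly monotone operator, all answers satisfying (3), and all $N\geq0$, the iterates of (14) satisfy*
$$\|y_N-J(y_N)\|\le C\rho^N\|x_0-J(x_0)\|,\qquad C=\frac{\rho\sqrt{1-\sigma^2}}{\sigma\sqrt{1-\rho^2}}.$$
*No method has a better rate. More precisely,*
$$\rho^N\le\mathcal R_N\le C\rho^N,$$
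*and the lower bound holds for affine operators with affine oracles.*

*Proof.* Translate so that $x_\star=0$.

*Weighted sequences.* Let $u_k=y_k-T(y_k)$, and put $g_k=0$ for $k<0$. Since the $\theta_j$ sum to one, the update of $y_{k+1}$ in (14) then holds for every integer $k$. For $k\le N$, define
$$\tilde y_k=\rho^{-k}y_k,\qquad\tilde w_k=\rho^{-k}T(y_k),\qquad\tilde u_k=\tilde y_k-\tilde w_k.$$
Let $\tilde e_k=\rho^{-k}(g_k-u_k)$ for $k<N$, and $\tilde e_N=0$. These four sequences are square-summable over $k\le N$. Norms of sequences below are $\ell^2$ norms over this range.

A function $f=\sum_{j\ge0}f_j\zeta^j$ that is holomorphic near the closed unit disc acts on such sequences by $(fz)_k=\sum_jf_jz_{k-j}$. Products of functions act by composition. In this notation, the update in (14) is
$$(\zeta\Gamma)\,\tilde y=\zeta\,(\tilde y-\tilde w+\tilde e).$$
The right side does not involve $\tilde e_N$.

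The open disc of center $1$ and radius $q$ lies in $\Omega$, so $|\Gamma-1|\ge q$ on the closed unit disc. Thus $\zeta(\Gamma-1)$ has no zero there, and
$$\tilde y=S(\tilde e-\tilde w),\qquad S=\frac1{\Gamma-1}.$$
Using $1+S=\Gamma S$, we obtain
$$\begin{pmatrix}\sqrt{\sigma q}\,\chi\tilde y\\ \sigma\tilde u\end{pmatrix}=\mathcal G\begin{pmatrix}\sqrt{\sigma/q}\,\chi\tilde w\\ \tilde e\end{pmatrix},\qquad
\mathcal G=S\begin{pmatrix}-q&\sqrt{\sigma q}\,\chi\\-\sqrt{\sigma q}\,\Gamma/\chi&\sigma\end{pmatrix}.$$
All entries of $\mathcal G$ are holomorphic near the closed unit disc.

*The matrix $\mathcal G$ has norm one on the unit circle.* There $|\chi|^2=|\Gamma|$, so
$$\operatorname{tr}(\mathcal G^*\mathcal G)=|S|^2\big(q^2+\sigma^2+2q\sigma|\Gamma|\big),\qquad\det\mathcal G=q\sigma S.$$
The singular values $s_1,s_2$ of $\mathcal G$ therefore satisfy
$$(1-s_1^2)(1-s_2^2)=1-\operatorname{tr}(\mathcal G^*\mathcal G)+|\det\mathcal G|^2=|S|^2\,\mathcal E(\Gamma)=0.$$
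One of them equals $1$. The other equals $q\sigma|S|\le\sigma$.

*The energy estimate.* Extend the input of $\mathcal G$ by zero after time $N$. This leaves the output unchanged up to time $N$. Parseval's identity then gives
$$\sigma q\|\chi\tilde y\|^2+\sigma^2\|\tilde u\|^2\le\frac\sigma q\|\chi\tilde w\|^2+\|\tilde e\|^2.$$
Lemma 4.2 states that $\|\chi\tilde w\|\le q\|\chi\tilde y\|$. Hence $\sigma^2\|\tilde u\|^2\le\|\tilde e\|^2$.

For $0\le k<N$, (10) gives $\|\tilde e_k\|\le\sigma\|\tilde u_k\|$. For $k<0$, we have $\tilde e_k=-\tilde u_k=-\rho^{-k}u_0$. After cancellation,
$$\sigma^2\rho^{-2N}\|u_N\|^2\le(1-\sigma^2)\frac{\rho^2}{1-\rho^2}\|u_0\|^2.$$
This is the upper bound. The lower bound is proved in Appendix C. ∎

Since $(1-q)\|y-x_\star\|\le\|y-T(y)\|\le(1+q)\|y-x_\star\|$, the number $\rho$ is also the optimal rate for the distance to the solution.

**Remark 4.4.** Formula (12) is symmetric in $q$ and $\sigma$: exchanging the contraction factor and the tolerance leaves the optimal rate unchanged. For $q=\sigma$ it becomes
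$$\frac{K(\sqrt{1-\rho^2})}{K(\rho)}=\frac2\pi\operatorname{arcosh}\frac1q.$$
At $q=\sigma=1/\sqrt2$, where every relaxed iteration can diverge, this gives $\rho\approx0.971$.

**Remark 4.5.** Fix $\sigma$ and let $\lambda\mu\to0$, so that $\alpha\sim4\lambda\mu$. The substitution $t=\alpha\sin^2\theta$ gives $\sqrt\beta\,\eta=\arccos\sigma+O(\alpha)$. The expansion $K(k)=\frac12\ln\frac{16}{1-k^2}+o(1)$ as $k\to1$ gives
$$\sqrt\beta\,\omega=2K\big(\sqrt{1-\alpha/\beta}\big)=\ln(16\beta/\alpha)+o(1).$$
Using the same expansion in (12), we find
$$1-\rho\sim8\left(\frac{\lambda\mu}{4(1-\sigma^2)}\right)^{\pi/(2\arccos\sigma)}.$$

## 5 Conclusion

For convex minimization with a convex observable criterion, the minimax error solves a scalar recursion, and one fixed-step scheme attains it. For strongly monotone inclusions with the distance criterion, the optimal linear rate is a conformal invariant of the scaled relative graph of the oracle.

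Both results concern deterministic methods, prescribed step sizes and unrestricted dimension. Theorem 4.3 determines the rate exactly, but the error at a given $N$ only up to the factor $C$. Its hard instances are built from rotations, so it does not give the optimal rate for subdifferentials. Criteria whose Gram representation is not convex, such as those of higher-order proximal methods, fall outside Theorem 3.2.

## A Tightness of Theorem 3.2

Fix a method, $x_0=0$ and $0<\Delta<\Delta_N$. We build an instance on which the error is at least $\Delta$.

**Parameters.** Since $W_N(\Delta)<R^2$, formula (5) provides triples $(r_k^\circ,v_k^\circ,\varepsilon_k^\circ)\in\mathbb R^2\times\mathbb R^2\times\mathbb R_+$, admissible for $\mathcal C_k$, with the following property. If
$$s_k=\|v_k^\circ\|^2>0,\qquad\pi_k=\langle r_k^\circ,v_k^\circ\rangle-\varepsilon_k^\circ,\qquad L_k=\Delta+\sum_{j>k}(\pi_j)_+,$$
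then for $M$ large enough
$$\sum_{k=1}^N\frac{(L_k+\pi_k)_+^2}{s_k}+\frac1{M^2}\Big(\Delta^2+\sum_{k=1}^NL_k^2\Big)\le R^2.\tag{15}$$

**Invariant.** After $k$ calls we maintain a subspace $E_k$, a point $w_k\in E_k$ and a function $h_k\ge0$ such that:

- $h_k$ is a maximum of finitely many affine functions with slopes in $E_k$, and $h_k(w_k)=0$;
- $E_k$ contains all queries and returned vectors so far;
- for $j\le k$, the value $f_j$ reported at call $j$ satisfies $h_k(x_j)=f_j\ge L_j$, and $v_j\in\partial_{\varepsilon_j}h_k(x_j)$.

Initially $E_0=\{0\}$, $w_0=0$ and $h_0=0$.

**Answer to the query $y_k$.** Choose a three-dimensional subspace orthogonal to $E_{k-1}+\mathbb Ry_k$, and let $E_k$ be the sum of these subspaces. Place in it an isometric copy of $(r_k^\circ,v_k^\circ)$ and a unit vector $e_k$ orthogonal to both. Let
$$x'=\operatorname{prox}_{\lambda_k\max(h_{k-1},L_k)}(y_k),\qquad f_k=\max(h_{k-1}(x'),L_k).$$
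The subdifferential rule for a maximum gives $p\in[0,1]$ and $g\in\partial h_{k-1}(x')\subset E_{k-1}$ such that
$$y_k-x'=\lambda_k(1-p)g,\qquad f_k=(1-p)h_{k-1}(x')+pL_k.$$
The oracle reports the value $f_k$ and
$$x_k=x'-\sqrt p\,r_k^\circ,\qquad v_k=(1-p)g+\sqrt p\,v_k^\circ,\qquad\varepsilon_k=p\,\varepsilon_k^\circ.$$
With $s=(1-p)\|g\|^2$, orthogonality gives
$$\mathbf g(y_k-x_k,v_k,\varepsilon_k)=(1-p)(\lambda_k^2s,\lambda_ks,s,0)+p\,\mathbf g(r_k^\circ,v_k^\circ,\varepsilon_k^\circ).$$
This point belongs to $\mathcal C_k$ by convexity.

**Update.** The affine function $\ell_k=f_k+\langle v_k,\cdot-x_k\rangle-\varepsilon_k$ satisfies
$$\begin{aligned}\ell_k(x)&=(1-p)\big(h_{k-1}(x')+\langle g,x-x'\rangle\big)+p(L_k+\pi_k)+\sqrt p\,\langle v_k^\circ,x\rangle\\&\le(1-p)h_{k-1}(x)+p(L_k+\pi_k)+\sqrt p\,\langle v_k^\circ,x\rangle.\end{aligned}\tag{16}$$
Set
$$h_k=\max\big(h_{k-1},\ \ell_k,\ L_k+M\langle e_k,\cdot\rangle\big),\qquad w_k=w_{k-1}-\frac{\sqrt p\,(L_k+\pi_k)_+}{s_k}v_k^\circ-\frac{L_k}Me_k.$$
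We check the invariant, using that $h_{k-1}$ is constant along the three new directions.

- By (16), $\ell_k(w_k)\le0$. Hence $h_k(w_k)=0$.
- We have $h_k(x_k)=\max(h_{k-1}(x'),f_k-\varepsilon_k,L_k)=f_k$.
- For $j<k$, we have $f_j\ge L_j\ge\max(L_k,L_k+\pi_k)$. So (16) gives $h_k(x_j)=f_j$.
- For $j\le k$, we have $\ell_j\le h_k$, so $v_j\in\partial_{\varepsilon_j}h_k(x_j)$.

**The output.** When the method returns $\hat x$, choose a unit vector $e$ orthogonal to $E_N+\mathbb R\hat x$. Let
$$h=\max(h_N,\ \Delta+M\langle e,\cdot\rangle),\qquad x_\star=w_N-\frac\Delta Me.$$
Since $f_j\ge\Delta$, all answers remain valid for $h$. We have $h(x_\star)=0=\min h$ and $h(\hat x)\ge\Delta$. The increments that form $x_\star$ are orthogonal, so (15) gives $\|x_\star\|\le R$. The construction uses at most $4N+2$ dimensions. Letting $\Delta\uparrow\Delta_N$ completes the proof. ∎

## B Proof of Lemma 4.1

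Let $\mathbb H$ be the open upper half-plane and $t_\pm=(1\pm q)(1\pm\sigma)$. Note that $t_-t_+=\alpha\beta$, $t_-<\min(\alpha,\beta)$ and $t_+>\max(\alpha,\beta)$.

**Two rectangles.** Consider the Schwarz–Christoffel maps
$$\Phi(\gamma)=\int_0^\gamma\frac{dt}{\sqrt{P(t)}},\qquad\Phi_0(\zeta)=\kappa\int_\rho^\zeta\frac{dt}{\sqrt{t(t-\rho)(1-\rho t)}}.$$
The square roots are taken positive just to the right of the lower limits.

The map $\Phi$ sends $\mathbb H$ conformally onto $(0,\ell)+i(0,\omega)$, where $\ell=\int_0^{\min(\alpha,\beta)}dt/\sqrt P$. If $\alpha=\beta$, then $\ell=\infty$ and the image is a half-strip. The left, bottom and top sides correspond to $(-\infty,0)$, $(0,\min(\alpha,\beta))$ and $(\max(\alpha,\beta),\infty)$.

The map $\Phi_0$ sends $\mathbb H$ onto a rectangle of height $2\kappa K(\rho)=\omega$ and width $2\kappa K(\sqrt{1-\rho^2})=2\eta$. It sends $\rho,\ 1/\rho,\ \infty,\ 0$ to the vertices $0,\ 2\eta,\ 2\eta+i\omega,\ i\omega$. The reflection $\zeta\mapsto1/\bar\zeta$ exchanges $\rho$ with $1/\rho$ and $0$ with $\infty$. It therefore corresponds to the reflection in the vertical midline of the rectangle. Thus $\Phi_0$ sends the upper unit semicircle onto $\eta+i(0,\omega)$.

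**The second rectangle fits in the first.** We claim that $2\eta<\ell$. This is clear if $\alpha=\beta$, so by symmetry assume $\alpha<\beta$. The involution $t\mapsto\beta(\alpha-t)/(\beta-t)$ of $[0,\alpha]$ reverses orientation and preserves $|dt|/\sqrt P$. Its fixed point $t_0$ therefore satisfies $\Phi(t_0)=\ell/2$. Now $t_0$ is the smaller root of $t^2-2\beta t+\alpha\beta$, while $t_-<\beta$ and
$$t_-^2-2\beta t_-+\alpha\beta=t_-(t_-+t_+-2\beta)=2t_-\sigma(q+\sigma)>0.$$
Hence $t_-<t_0$, and $\eta=\Phi(t_-)<\ell/2$.

**The oval becomes a segment.** Write $\gamma=me^{x+i\vartheta}$ with $m=\sqrt{\alpha\beta}$. By (11),
$$\mathcal E(\gamma)=2|\gamma|\,(m\cosh x-\cos\vartheta-q\sigma).$$
Since $m-q\sigma=\cos(\arcsin q+\arcsin\sigma)\in(-1,1)$, the set $\Omega$ is bounded by the Jordan curve $\{\mathcal E=0\}$. The upper half of this curve is the arc $\vartheta=\arccos(m\cosh x-q\sigma)$, which joins $t_-$ to $t_+$ in $\mathbb H$. Along this arc,
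$$\frac1\gamma\frac{d\gamma}{dx}=\frac{\sin\vartheta-im\sinh x}{\sin\vartheta}.$$
Using $(m\cosh x-\cos\vartheta)^2=q^2\sigma^2=(1-\alpha)(1-\beta)$, we also find
$$\frac{P(\gamma)}{\gamma^2}=2m\cosh(x+i\vartheta)-\alpha-\beta=-(\sin\vartheta-im\sinh x)^2.$$
Therefore $\big(\frac{d}{dx}\Phi(\gamma)\big)^2=-1/\sin^2\vartheta$, and $\operatorname{Re}\Phi$ is constant on the arc. The image of the arc starts at $\Phi(t_-)=\eta$ and ends on the top side. It is thus the segment $\eta+i(0,\omega)$.

**The function $\Gamma$.** Define $\Gamma=\Phi^{-1}\circ\Phi_0$. It maps $\mathbb H$ injectively into $\mathbb H$, and extends continuously to the boundary with values in the Riemann sphere. It is negative on $(0,\rho)$, and positive on $(-\infty,0)$ and $(\rho,1/\rho)$. Moreover, $\Gamma(0)=\infty$, $\Gamma(\rho)=0$, and $\Gamma(\infty)$ is finite and positive.

By Schwarz reflection, $\Gamma$ is meromorphic and injective on $D=\mathbb C\setminus[1/\rho,\infty)$. Its only pole is $0$, its only zero is $\rho$, and both are simple. It maps the unit circle onto $\partial\Omega$. Since $\Gamma(0)=\infty$, it maps the unit disc onto the exterior of $\Omega$.

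Differentiating $\Phi\circ\Gamma=\Phi_0$ gives (13). The leading terms of (13) at $0$ show that the residue is $-\rho/\kappa^2$.

Deforming Cauchy's integral onto the slit gives, for $j\ge1$,
$$c_j=\frac1\pi\int_{1/\rho}^\infty\operatorname{Im}\Gamma(t+i0)\,t^{-j-1}dt\ge0.$$
For $j=0$, the same formula holds with the additional term $\Gamma(\infty)>0$. This proves part 1.

**The function $\chi$.** The function
$$\Psi(\zeta)=\zeta\,\Gamma(\zeta)\,\frac{1-\rho\zeta}{\zeta-\rho}$$
is holomorphic and has no zero on the simply connected domain $D$. It is positive on $(-\infty,1/\rho)$, and $|\Psi|=|\Gamma|$ on the unit circle. Let $\chi$ be its holomorphic square root with $\chi(0)>0$. Then part 2 holds.

On $\mathbb H$ we have
$$2\arg\chi=\arg\zeta+\arg\Gamma-\arg(\zeta-\rho)+\arg(1-\rho\zeta).$$
The first three arguments on the right are taken in $[0,\pi]$ and the last in $[-\pi,0]$. This is the correct branch, since all four vanish on $(\rho,1/\rho)$. On the upper side of the slit, the formula gives $2\arg\chi=\arg\Gamma-\pi\in[-\pi,0]$. So $\operatorname{Im}\chi\le0$ there.

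Since $\chi(\zeta)=O(|\zeta|^{1/2})$ at infinity, Cauchy's formula gives
$$\chi_j=\frac1\pi\int_{1/\rho}^\infty\operatorname{Im}\chi(t+i0)\,t^{-j-1}dt\qquad(j\ge1).$$
Hence $\chi_1\le\chi_2\le\dots\le0$. Finally, $\chi_0-\sum_{j\ge1}|\chi_j|t^j=\chi(t)>0$ for $0\le t<1/\rho$. Letting $t\uparrow1/\rho$ proves part 3. ∎

## C Tightness of Theorem 4.3

We use the formulation (10), with $x_0=0$.

**A measure on $\Omega$.** Let $\nu$ be the image under $\Gamma$ of the Poisson measure of the point $\rho$ on the unit circle. Let $p$ be a polynomial of degree at most $N$ with $p(0)=1$. The function $\zeta^Np(\Gamma(\zeta))$ is holomorphic near the closed unit disc and equals $\rho^N$ at $\zeta=\rho$. Poisson's formula and Jensen's inequality give
$$\int|p|^2d\nu\ge\rho^{2N}.\tag{17}$$
By Carathéodory's theorem, some finitely supported probability measure $\sum_{j=1}^n\nu_j\delta_{\gamma_j}$ on $\Omega$ has the same moments $\int\gamma^i\bar\gamma^l\,d\nu$ for $i,l\le N$. It also satisfies (17).

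**A linear instance.** Factor $\gamma_j=\gamma_j'\gamma_j''$ with $|\gamma_j'-1|\le q$ and $|\gamma_j''-1|\le\sigma$. On $\mathbb C^n\simeq\mathbb R^{2n}$, put
$$U=\operatorname{diag}(\gamma_j'),\qquad G=\operatorname{diag}(\gamma_j),\qquad z=U^{-1}(\sqrt{\nu_j})_j.$$
Let $\mathcal K_k$ be the real span of $Gz,\dots,G^kz$, with $\mathcal K_0=\{0\}$. If $y\in\mathcal K_k$, then $G(y-z)\in\mathcal K_{k+1}$. If $y\in\mathcal K_N$, then $z-y=p(G)z$ for a polynomial $p$ as above. So (17) yields
$$\|U(y-z)\|\ge\rho^N=\rho^N\|Uz\|\qquad(y\in\mathcal K_N).\tag{18}$$

**Arbitrary methods.** Let $d=2n+N+1$. For a linear isometry $V:\mathbb R^{2n}\to\mathbb R^d$, define
$$u(y)=VU(V^\top y-z)+(I-VV^\top)y,\qquad g(y)=VG(V^\top y-z)+(I-VV^\top)y.$$
Then $T(y)=y-u(y)$ is an affine $q$-contraction, and $g$ satisfies (10).

We choose $V$ while the method runs. After the query $y_k$, for $k=0,\dots,N-1$, extend $V$ from $\mathcal K_k$ to $\mathcal K_{k+1}$. Send the new direction, if there is one, to a direction orthogonal to $V\mathcal K_k$ and to $y_0,\dots,y_k$. After the output $y_N$, extend $V$ to $\mathbb R^{2n}$ in the same way.

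Then $V^\top y_k\in\mathcal K_k$ for every $k\le N$. For $k<N$, the answer $g(y_k)$ thus depends only on the restriction of $V$ to $\mathcal K_{k+1}$, so the construction is consistent. By (18),
$$\|u(y_N)\|\ge\|U(V^\top y_N-z)\|\ge\rho^N\|u(0)\|.$$
Hence $\mathcal R_N\ge\rho^N$. ∎
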